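# When Small Eigenvalues Force Slow Asymptotic Convergence of the SOR Method: A Sharp Criterion for Multicolor Matrices

Claude

*Autonomous unpublished manuscript*

In this paper, we determine which small eigenvalues of a multicolor matrix are compatible with a given asymptotic rate of the SOR method. Let $G$ be a real symmetric positive semidefinite $n\times n$ matrix with unit diagonal and a $p$-color ordering, where $p\ge3$ and the relaxation parameter $w\in(0,2)$ are fixed. Let $1-\delta$ be the convergence factor, and let $N(t)$ count the eigenvalues of $G$ in $(0,t]$. We prove that $N(t)\le\Lambda(t/t')^{1/\theta}N(t')$ for $0<t\le t'\le\delta$, where $\theta=\frac2\pi\arctan\big(\frac{w}{2-w}\cot\frac\pi p\big)$ and $\Lambda$ depends only on $p$ and $w$. Conversely, for small $\delta$, every list in $(0,\delta]$ that obeys such an inequality is, up to constant factors, the lower end of the nonzero spectrum of such a matrix. Suppose, for example, that the $j$th nonzero eigenvalue grows like $j^s$. If $s>\theta$, then $\delta$ has order $1/\kappa$, where $\kappa$ is the condition number. If $s\le\theta$, then $\delta$ can remain constant while $\kappa\to\infty$. For the Gauss–Seidel method $\theta=1-2/p$, and the largest condition number that permits convergence factor zero has order $n^{1-2/p}$.

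## 1. Introduction

Consider a consistent linear system

$$Gx=b,\tag{1}$$

where $G\in\mathbb R^{n\times n}$ is symmetric and positive semidefinite, with positive diagonal and rank $r\le n$. A diagonal scaling, which does not affect the rate of convergence, brings $G$ to the form

$$G=I-L-L^T=AA^T,\tag{2}$$

where $L$ is strictly lower triangular and $A\in\mathbb R^{n\times r}$. For $0<w<2$, put $\tau=(2-w)/w$ and $B_w=I/w-L$. The iteration matrices of the SOR method for (1) and of Kaczmarz's method for $Ay=b$ are

$$H_w=I-B_w^{-1}G,\qquad F_w=I-A^TB_w^{-1}A.\tag{3}$$

The eigenvalues of $H_w$ other than 1 are those of $F_w$ [5]. Hence both methods have the *convergence factor* $\rho(F_w)<1$. We call $\delta_w=1-\rho(F_w)$ the *gap*. Let

$$\beta=\beta_1\le\beta_2\le\dots\le\beta_r=\alpha$$

be the nonzero eigenvalues of $G$, let $\kappa=\alpha/\beta$, and let $N(t)$ be the number of indices $j$ with $\beta_j\le t$.

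*Remark 1.* The words "fast" and "slow" refer to the convergence factor, with $w$ held fixed. Norms are Euclidean or spectral, and $\sigma_k$ is the $k$th largest singular value. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$. Constants may depend on $w$ and on the other fixed parameters of a statement, but never on the matrix or its size.

The known general estimates bound the gap from below. Oswald [12], for definite matrices, and Oswald and Zhou [13] and Dax [5], for semidefinite ones, showed that a suitable $w$ gives $\delta_w\ge c/(\kappa\log 2n)$. Yu and Diakonikolas [19] give refined bounds for $w=1$, and particular matrices with slow convergence are exhibited in [12, 15, 19].

Dax [5, Sections 4 and 5] raised the opposite question: does a large condition number lead to slow asymptotic convergence, and why? He showed that one sweep hardly changes an eigenvector of $G$ with a small eigenvalue. Since $F_w$ need not be normal, this does not locate any eigenvalue of $F_w$. The answer is known to be affirmative under additional structure, such as Young's consistent ordering [18] or the sign pattern of a nonsingular Stieltjes matrix [17].

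We settle the question, up to constant factors, for multicolor matrices. Call $G$ a *$p$-color matrix* if its indices split into $p$ consecutive groups whose diagonal blocks are identity matrices. After block scaling, this class covers block SOR with $p$ blocks. It also covers relaxed cyclic projections onto any $p$ subspaces. The case $p=2$ belongs to Young's theory. For $p\ge3$, the answer depends on the exponent

$$\theta=\frac2\pi\arctan\Big(\frac1\tau\cot\frac\pi p\Big)\in(0,1),\tag{4}$$

which equals $1-2/p$ when $w=1$. Theorem 6 shows that every $p$-color matrix satisfies

$$N(t)\le\Lambda\,(t/t')^{1/\theta}N(t')\qquad\text{for }0<t\le t'\le\delta_w,\tag{5}$$

with $\Lambda=\Lambda(p,w)$. Thus an eigenvalue can lie far below the gap only if sufficiently many other eigenvalues lie below every intermediate level. Theorem 9 shows that, for small gaps and up to constant factors, (5) is the only restriction on these eigenvalues. For fixed $p\ge3$ and $w$, we obtain the following picture.

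(i) Every $p$-color matrix satisfies $c/\kappa\le\delta_w\le Cr^\theta/\kappa$, and the factor $r^\theta$ is best possible.

(ii) If $\beta_j\ge cj^s\beta$ for all $j$, with a fixed $s>\theta$, then $\delta_w\asymp1/\kappa$. For each $0<s\le\theta$, there are arbitrarily large $p$-color matrices with $\beta_j\asymp(j/r)^s$ and a constant gap. They can be taken positive definite when $s<\theta$.

(iii) The Gauss–Seidel method can terminate in finitely many sweeps, from every starting point, on a singular $p$-color matrix with $\kappa\asymp n^{1-2/p}$. No larger order of $\kappa$ permits this.

The inequality (5) also holds for sparse matrices in any ordering, with an exponent $\theta<1$ and a constant $\Lambda$ that depend on $w$ and on the number of nonzero entries per row. We prove sharpness only in the $p$-color class, and our examples have dense off-diagonal blocks.

Section 2 expresses $F_w$ through a matrix whose numerical range is nearly confined to a sector. Section 3 derives (5) from this property, and Section 4 constructs the matrices that prove the converse. Section 5 discusses the relation to earlier work.

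## 2. The Iteration Matrix and Its Cayley Transform

Define the skew-symmetric matrix $K=L^T-L$, so that

$$2B_w=\tau I+K+AA^T.\tag{6}$$

We use the bound $\|F_w\|^2\le1-\tau\beta/\|B_w\|^2$ from [5, (50)–(51)]. It gives

$$\delta_w\ge1-\|F_w\|\ge\frac{2\tau\beta}{(\tau+\alpha+\|K\|)^2}.\tag{7}$$

If $G$ is a $p$-color matrix, then $A$ consists of row blocks $A_0,\dots,A_{p-1}$, each with orthonormal rows. The matrices $\Pi_j=A_j^TA_j$ are orthogonal projectors, and the Kaczmarz steps within block $j$ multiply to $I-w\Pi_j$. Hence

$$F_w=(I-w\Pi_{p-1})\cdots(I-w\Pi_0),\qquad A^TA=\Pi_0+\dots+\Pi_{p-1}.\tag{8}$$

Conversely, any $p$ real orthogonal projectors with nonsingular sum arise in this way from a $p$-color matrix of order $\sum_j\operatorname{rank}\Pi_j$. It suffices to take orthonormal bases of their ranges as the rows of $A$.

Our bounds use the structure of $G$ only through two positive numbers $a$ and $\ell$ such that

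$$\|K\|\le\ell,\qquad |x^*Kx|\le a\|x\|^2+\ell\|x\|\,\|A^Tx\|\quad\text{for all }x\in\mathbb C^n.\tag{9}$$

The associated exponent is

$$\theta=\frac2\pi\arctan\frac a\tau.\tag{10}$$

**Lemma 2.** *Condition (9) holds, and $1\le\alpha\le\ell$, in each of the following cases.*

*(a) $G$ is a $p$-color matrix, $p\ge3$, $a=\cot(\pi/p)$, and $\ell=2p$.*

*(b) $G$ has at most $\ell$ nonzero entries in each row, and $a=\ell$.*

*(c) $G$ is the scaled form of a weakly diagonally dominant matrix, $\ell=2$, and $a>0$ is arbitrary.*

*Proof.* The unit diagonal gives $\alpha\ge1$.

(a) By (8), $\alpha\le p$. Partition $x$ by colors, and let $v$ have the blocks $v_j=A_j^Tx_j$. Then

$$\|v\|=\|x\|,\qquad \sum_jv_j=A^Tx,\qquad x^*Kx=v^*(J\otimes I)v,$$

where $J$ is the $p\times p$ matrix with entries $\operatorname{sign}(i-j)$. In particular, $\|K\|\le\|J\|\le p$. Put $\omega=e^{2\pi i/p}$ and $e_k=(\omega^{jk})_{j=0}^{p-1}$. Summing a geometric series gives

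$$Je_k=\frac{\omega^k+1}{\omega^k-1}\,e_k-\frac2{\omega^k-1}\,e_0,\qquad k=1,\dots,p-1.$$

So the compression of $J$ to $e_0^\perp$ has norm $\max_k|\cot(\pi k/p)|=\cot(\pi/p)$. Write $v=v'+v''$, where every block of $v''$ is $A^Tx/p$. This decomposition is orthogonal, and $\|v''\|\le\|A^Tx\|$. Since $e_0^TJe_0=0$,

$$|x^*Kx|\le\cot(\pi/p)\|v'\|^2+2p\|v'\|\,\|v''\|,$$

which proves (9).

(b) The entries of $G$ have modulus at most 1. Hence all absolute row and column sums of $G$ and $K$ are at most $\ell$.

(c) Let $\tilde g_{ij}$ be the entries before scaling. Then

$$2|x^*Lx|\le\sum_{i>j}|\tilde g_{ij}|\Big(\frac{|x_i|^2}{\tilde g_{ii}}+\frac{|x_j|^2}{\tilde g_{jj}}\Big)\le\|x\|^2.$$

Since $2L=I-G-K$, a unit vector satisfies $(1-x^*Gx)^2+|x^*Kx|^2\le1$. This gives $\alpha\le2$, $\|K\|\le1$, and $|x^*Kx|^2\le2\|A^Tx\|^2$. □

Let $W(T)=\{v^*Tv:\|v\|=1\}$ denote the numerical range of a matrix $T$, and let

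$$\Sigma=\{\zeta\in\mathbb C:|\arg\zeta|\le\pi\theta/4\}\cup\{0\}.$$

All roots and powers below are principal values.

**Lemma 3.** *Assume (9), and define $M=A^T(\tau I+K)^{-1}A$. Then $M$ is invertible, and $M$ and $T=M^{-1}$ have the following properties.*

*(a) $\operatorname{Re}y^*My\ge c_0\|Ay\|^2$ for all $y\in\mathbb C^r$, where $c_0=\tau/(\tau^2+\ell^2)$.*

*(b) $F_w=(I-M)(I+M)^{-1}$, and every eigenvalue $\mu$ of $M$ satisfies $|\mu|\ge\delta_w/2$.*

*(c) $\sigma_k(T)\ge\tau/\beta_k$ for $k=1,\dots,r$.*

*(d) There is a number $h>0$, depending only on $a,\ell,w$, such that*

$$\operatorname{Re}z>0\quad\text{and}\quad\sqrt z+h\in\Sigma\qquad\text{for all }z\in W(T).\tag{11}$$

*Proof.* Given $y$, put $x=(\tau I+K)^{-1}Ay$ and $v=My=A^Tx$. Then

$$v^*y=x^*Ay=\tau\|x\|^2+x^*Kx,\tag{12}$$

and the last term is purely imaginary. Moreover, $\|Ay\|^2=\tau^2\|x\|^2+\|Kx\|^2\le(\tau^2+\ell^2)\|x\|^2$. This proves (a), and shows that $M$ and $I+M$ are invertible.

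By (6), $2B_wx=A(I+M)y$. Hence $F_w(I+M)y=(I+M)y-2A^Tx=(I-M)y$. Each eigenvalue of $M$ therefore equals $(1-\lambda)/(1+\lambda)$ for some $\lambda$ with $|\lambda|\le1-\delta_w$, which proves (b).

Next, $\|x\|^2\ge x^*A(A^TA)^{-1}A^Tx=v^*(A^TA)^{-1}v$. Since $y=Tv$, (12) gives

$$\operatorname{Re}v^*Tv\ge\tau\,v^*(A^TA)^{-1}v.$$

So $\|Tv\|\ge\tau\|v\|/\beta_k$ on a subspace of dimension $k$, which proves (c).

Finally, let $z=v^*Tv$ with $\|v\|=1$. By (9) and (12), $\operatorname{Re}z>0$ and

$$|\operatorname{Im}z|\le(a/\tau)\operatorname{Re}z+\ell\sqrt{\operatorname{Re}z/\tau}.$$

Write $\sqrt z=\xi+i\eta$, where $\xi>|\eta|$. Put $t=\tan(\pi\theta/4)$, so that $a/\tau=2t/(1-t^2)$. Then

$$\frac2{1-t^2}\,(|\eta|-t\xi)(\xi+t|\eta|)=2\xi|\eta|-\frac a\tau(\xi^2-\eta^2)\le\frac{\ell\xi}{\sqrt\tau}.$$

Thus $|\eta|\le t\xi+\ell/(2\sqrt\tau)$, and (11) holds with $h=\ell/(2t\sqrt\tau)$. □

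## 3. Lower Bounds on the Spectral Radius

By Lemma 3, small eigenvalues of $G$ give large singular values of $T$, whereas slow convergence would follow from a large eigenvalue of $T$. The next two lemmas connect these quantities.

In both lemmas, $M$ is an arbitrary $r\times r$ matrix with the following properties:

- it has no eigenvalue in the disc $|\mu|<2$;
- it has at most $m$ singular values smaller than 4;
- its inverse $T$ satisfies (11).

We fix $k$ with $1\le k\le m\le r$ and define

$$\Phi(\mu)=\sum_{j=1}^k\log\sigma_j\big(\mu(M-\mu I)^{-1}\big),\qquad|\mu|<2.\tag{13}$$

The function $\Phi(\mu)-k\log|\mu|$ is the logarithm of the norm of the $k$th compound matrix of $(M-\mu I)^{-1}$, which depends analytically on $\mu$. Hence this function and $\Phi$ are subharmonic.

**Lemma 4.** *For $|\mu|\le1$, we have $\Phi(\mu)\le25m$.*

*Proof.* Raise the singular values of $M$ that are smaller than 4 to the value 4. This gives a matrix $M+E$ with $\operatorname{rank}E\le m$, $\|E\|\le4$, and $\|(M+E-\mu I)^{-1}\|\le1/2$ for $|\mu|<2$. In this disc, the matrix

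$$S(\mu)=(M+E-\mu I)^{-1}(M-\mu I)=I-(M+E-\mu I)^{-1}E$$

is invertible and has norm at most 3. It acts as the identity on the null space of $E$, so at most $m$ of its singular values exceed 1. Thus any product of its singular values with distinct indices is at most $3^m$. In particular,

$$\chi(\mu)=m\log3-\log|\det S(\mu)|$$

is a nonnegative harmonic function in $|\mu|<2$. The product of the $k$ largest singular values of $S(\mu)^{-1}$ equals the product of the $r-k$ largest singular values of $S(\mu)$, divided by $|\det S(\mu)|$. It is therefore at most $e^{\chi(\mu)}$. Since $(M-\mu I)^{-1}=S(\mu)^{-1}(M+E-\mu I)^{-1}$, we obtain $\Phi\le\chi$ for $|\mu|\le1$.

By (11), the Hermitian part of $M$ is positive definite, so $\|(M+I)^{-1}\|\le1$. Hence $S(-1)^{-1}=I+(M+I)^{-1}E$ has norm at most 5, and at most $m$ of its singular values exceed 1. It follows that $\chi(-1)\le m\log15$. For $|\mu|\le1$, Harnack's inequality now gives

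$$\chi(\mu)\le3\chi(0)\le9\chi(-1)\le25m.\qquad\square$$

This bound on the resolvent is exponential in $m$. The maximum principle turns it into a polynomial bound on $T$, with an exponent determined by the angle of the sector.

**Lemma 5.** *There is a constant $C$, depending only on $\theta$ and $h$, such that*

$$\sigma_k(T)\le C\,(m/k)^\theta.\tag{14}$$

*Proof.* Condition (11) is preserved when $h$ increases, so we may assume that $1/h\le\sin(\pi\theta/6)$. Put $d=(m/k)^{\theta/2}\ge1$. For $\operatorname{Re}\zeta\ge0$, define

$$\eta(\zeta)=\frac1{\zeta+h}+\frac1d,\qquad\psi(\zeta)=2\operatorname{Re}\Big[\big((1+h)\eta(\zeta)\big)^{2/\theta}\Big].$$

The function $\psi$ is bounded and harmonic, and it satisfies

$$\psi\ge0\ \text{ if }\eta(\zeta)\in\Sigma,\qquad\psi\ge1\ \text{ if }|\zeta|=1,\qquad\psi\le Ck/m\ \text{ if }|\zeta|=d.\tag{15}$$

The first inequality is immediate. The second holds because $|\arg\eta|\le\pi\theta/6$ and $|\eta|\ge1/(1+h)$ when $|\zeta|=1$. The third holds because $|\eta|\le2/d$ when $|\zeta|=d$.

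Call a point $\zeta$ with $\operatorname{Re}\zeta\ge0$ and $|\zeta|\ge1$ *outer* if $\operatorname{Re}\zeta=0$ or $\eta(\zeta)\notin\operatorname{int}\Sigma$. We claim that every outer point satisfies

$$\operatorname{dist}(\zeta^2,W(T))\ge c\,\frac{|\zeta|^3}{|\zeta|+d}.\tag{16}$$

If $\operatorname{Re}\zeta=0$, then $\zeta^2<0$, and the distance is at least $|\zeta|^2$. Otherwise, let $\zeta'=\sqrt z$ with $z\in W(T)$, and put $\sigma=\sin(\pi\theta/4)$. By (11), $\eta(\zeta')\in\Sigma+1/d$. So the open disc of radius $\sigma/d$ about $\eta(\zeta')$ lies in $\operatorname{int}\Sigma$, and

$$\frac\sigma d\le|\eta(\zeta)-\eta(\zeta')|\le\frac{|\zeta-\zeta'|}{|\zeta|\,|\zeta'|}.$$

Substituting $|\zeta'|\ge|\zeta|-|\zeta-\zeta'|$ gives $|\zeta-\zeta'|\ge\sigma|\zeta|^2/(|\zeta|+d)$. Also, $|\zeta+\zeta'|\ge|\zeta|/\sqrt2$, because $|\arg\zeta|\le\pi/2$ and $|\arg\zeta'|\le\pi/4$. Multiplying these two bounds proves (16).

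For $\mu=\zeta^{-2}$, we have $\mu(M-\mu I)^{-1}=\zeta^2(\zeta^2I-T)^{-1}-I$. The norm of $(\zeta^2I-T)^{-1}$ is at most the reciprocal of the distance in (16), and $|\zeta|+d\le\sqrt2\,|\zeta+d|$. Consequently, there is a constant $C_1\ge1$ such that

$$\Phi(\zeta^{-2})\le k\log\big(C_1|1+d/\zeta|\big)\qquad\text{at every outer point.}\tag{17}$$

The right-hand side is harmonic and nonnegative in the right half-plane.

Now consider the open set

$$\Omega=\{\zeta:\operatorname{Re}\zeta>0,\ |\zeta|>1,\ \eta(\zeta)\in\operatorname{int}\Sigma\}$$

and the function

$$\Phi(\zeta^{-2})-k\log\big(C_1|1+d/\zeta|\big)-25m\,\psi(\zeta).\tag{18}$$

This function is subharmonic in $\Omega$, continuous on its closure, and tends to $-\infty$ as $\zeta\to\infty$. Every boundary point of $\Omega$ is outer or has modulus 1. By (15), (17), and Lemma 4, the function is nonpositive on the boundary. Hence it is nonpositive in $\Omega$.

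If $d>1$, every point with $|\zeta|=d$ and $\operatorname{Re}\zeta\ge0$ is outer or belongs to $\Omega$. So (15), (17), and the sign of (18) give

$$\Phi(\mu)\le C_2k\qquad\text{on the whole circle }|\mu|=d^{-2}.$$

If $d=1$, then $k=m$, and this bound is Lemma 4. Applying the maximum principle to $\Phi(\mu)-k\log|\mu|$ inside the circle, we obtain at $\mu=0$

$$k\log\sigma_k(T)\le\sum_{j=1}^k\log\sigma_j(T)\le C_2k+2k\log d.$$

This proves (14). □

**Theorem 6.** *Let $G$ satisfy (9), and let $\theta$ be given by (10). There is a constant $\Lambda\ge1$, depending only on $a,\ell,w$, such that*

$$N(t)\le\Lambda\,(t/t')^{1/\theta}N(t')\qquad\text{for }0<t\le t'\le\delta_w.$$

*In particular, (5) holds with the exponent (4) for every $p$-color matrix, $p\ge3$.*

*Proof.* Put $k=N(t)$ and $m=N(t')$. We may assume $k\ge1$. Let $M$ and $T$ be the matrices of Lemma 3, and put $R=t'\min(1,c_0)/4\le1$.

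By Lemma 3(b), $M/R$ has no eigenvalue in $|\mu|<2$. By Lemma 3(a), $\|My\|\ge4R\|y\|$ on the span of the eigenvectors of $A^TA$ whose eigenvalues exceed $t'$. This span has codimension $m$, so $M/R$ has at most $m$ singular values smaller than 4. Since $R\le1$, the matrix $RT$ satisfies (11) with the same $h$. Thus Lemma 3(c) and Lemma 5 give

$$\frac{R\tau}t\le\sigma_k(RT)\le C\,(m/k)^\theta,$$

which is the assertion. □

**Corollary 7.** *Under the assumptions of Theorem 6, put $\beta_{r+1}=\infty$. Then, for $1\le m\le r$,*

$$\beta_{m+1}>(\Lambda m)^\theta\beta\quad\Longrightarrow\quad\rho(F_w)\ge1-(\Lambda m)^\theta\beta.\tag{19}$$

*In each case of Lemma 2, we have $c/\kappa\le\delta_w\le Cr^\theta/\kappa$. If, in addition, $\beta_j\ge c_*j^s\beta$ for all $j\le r$, with fixed $c_*>0$ and $s>\theta$, then $\delta_w\asymp1/\kappa$.*

*Proof.* If (19) fails, choose $t'$ with $(\Lambda m)^\theta\beta<t'<\min(\delta_w,\beta_{m+1})$. Theorem 6 then gives the contradiction

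$$1\le N(\beta)\le\Lambda(\beta/t')^{1/\theta}m<1.$$

In the cases of Lemma 2, $\beta\asymp1/\kappa$. So the two-sided bound follows from (7) and from (19) with $m=r$. For the last claim, fix an integer $m_0$ with $c_*m_0^s>(\Lambda m_0)^\theta$, and use (19) with $m=\min(m_0,r)$. □

Discretizations of second-order elliptic problems in $d$ dimensions typically satisfy the growth condition with $s=2/d$. Whenever they do, Corollary 7 gives $\delta_w\asymp1/\kappa$ in each of the following situations:

- $d\le2$, for matrices with a bounded number of nonzero entries per row, in any ordering;
- $d=3$, for the Gauss–Seidel method with three, four, or five colors;
- any $d$, for weakly diagonally dominant matrices, including graph Laplacians, in any ordering.

## 4. Fast Rate of Convergence

We now prove the converse of Theorem 6. Throughout this section, $p\ge3$, $\omega=e^{2\pi i/p}$, and $\theta$ is given by (4). A list

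$$0<\nu_1\le\dots\le\nu_m\le\delta$$

is called *$(s,\Lambda)$-admissible at level $\delta$* if its counting function $N_\nu$ satisfies

$$N_\nu(t)\le\Lambda\,(t/t')^{1/s}N_\nu(t')\qquad\text{for }0<t\le t'\le\delta.\tag{20}$$

Here $0<s\le\theta$ and $\Lambda\ge1$. All constants below depend only on $p,w,s,\Lambda$.

For a bounded function $\varphi$ on the unit circle, let $\mathcal T(\varphi)=(\hat\varphi(i-j))_{i,j=1}^m$ be the Toeplitz matrix of its Fourier coefficients. If $v\in\mathbb C^m$ is identified with a polynomial of degree less than $m$, then $v^*\mathcal T(\varphi)v$ is the mean of $\varphi|v|^2$ over the circle. Thus $\mathcal T$ preserves order, and $\mathcal T(\bar\varphi)=\mathcal T(\varphi)^*$. On functions that are analytic in the unit disc and continuous on its closure, $\mathcal T$ is multiplicative. For such a function, $\mathcal T(\varphi)$ is lower triangular with diagonal entries $\varphi(0)$. We also use that the $j$th smallest eigenvalue of the tridiagonal matrix $\mathcal T(|1-z|^2)$ is

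$$4\sin^2\frac{\pi j}{2m+2}\le\Big(\frac{\pi j}m\Big)^2.\tag{21}$$

The first step encodes an admissible list in an analytic function whose values lie in a sector.

**Lemma 8.** *For every list satisfying (20), there is a function $g$, analytic in the unit disc, continuous on its closure, and with real Taylor coefficients, such that*

$$|g|\le1,\qquad g(0)\asymp1,\qquad|\operatorname{Im}g|\le\tan(\pi s/2)\,\big(\operatorname{Re}g-|g|^2\big).\tag{22}$$

*Moreover, the eigenvalues $d_1\le\dots\le d_m$ of $D=\mathcal T(|g|)$ satisfy $d_j\asymp\nu_j/\delta$.*

*Proof.* Put $\gamma_j=(\nu_j/\delta)^{1/s}$. Taking $t=\nu_m$ and $t'=\delta$ in (20) gives $1/\Lambda\le\gamma_m\le1$. For $j\le k$, we also have $\gamma_k/k\le\Lambda\gamma_j/j$. This is clear if $\nu_j=\nu_k$. Otherwise, it follows by taking $t=\nu_j$ and letting $t'$ increase to $\nu_k$.

Let $\Gamma$ be the least concave majorant on $[0,m]$ of the points $(0,0)$ and $(j,\gamma_j)$. For each $j$, the affine function $\gamma_j(1+\Lambda t/j)$ lies above all these points. Hence

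$$\gamma_j\le\Gamma(j)\le(1+\Lambda)\gamma_j.$$

The function $\Gamma$ is nondecreasing and piecewise linear, with breaks only at integers. Therefore

$$\Gamma(t)=\sum_{l=1}^ma_l\min(t/l,1),\qquad a_l\ge0,\qquad\sum_la_l=\gamma_m.$$

We use this formula to define $\Gamma$ for all $t\ge0$. For $|z|\le1$, put

$$P(z)=\sum_{l=1}^ma_l\,\frac{m(1-z)}{m(1-z)+l},\qquad g=\frac{P^s}{1+P^s}.$$

For a given $z$, all the fractions lie in one closed quadrant of the right half-plane. The modulus of the $l$th fraction lies between one half of $\min(m|1-z|/l,1)$ and this minimum itself. It follows that $\operatorname{Re}P\ge0$, $|g|\le1$, and

$$|g(z)|\asymp\Gamma(m|1-z|)^s.\tag{23}$$

In particular, $P$ vanishes only at $z=1$, the function $g$ has the required regularity, and $g(0)\asymp1$. For $z\ne1$, we have $1/g-1=P^{-s}$, so

$$|\operatorname{Im}(1/g)|\le\tan(\pi s/2)\,\big(\operatorname{Re}(1/g)-1\big).$$

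Multiplying by $|g|^2$ completes the proof of (22).

Concavity and monotonicity give $\Gamma(t)^s\le\Gamma(j)^s(1+t^2/j^2)$. Together with (21) and (23), this shows that $d_j\le C\gamma_j^s$.

For the reverse bound, consider the arc $|\arg z|\le\pi j/(4m)$. The Toeplitz matrix of its indicator function is positive semidefinite and has trace $j/4$. So fewer than $j$ of its eigenvalues exceed $1/2$. Hence, on a subspace of codimension at most $j-1$, at least half the integral of $|v|^2$ comes from outside the arc. There $m|1-z|\ge j/2$, and so $|g|\ge c\gamma_j^s$. The minimax principle gives $d_j\ge c\gamma_j^s$. □

The second step builds $p$ projectors by rotating a single one. Let $\mathcal K$ be either $\{0,1,-1\}$ or the set of all residues modulo $p$. Suppose that continuous functions $q_k$, $k\in\mathcal K$, on the unit circle satisfy

$$q_k\ge0,\qquad q_{-k}(z)=q_k(\bar z),\qquad\sum_kq_k=1,\qquad\sum_k\omega^kq_k=\varphi.\tag{24}$$

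Let $U$ be block diagonal with the $m\times m$ blocks $\omega^kI$, and let $Y$ be the block column with blocks $Y_k=\mathcal T(q_k)^{1/2}$. Then

$$U^p=I,\qquad Y^*Y=I,\qquad Y^*UY=\mathcal T(\varphi).\tag{25}$$

Given an orthogonal projector $\Pi$ with diagonal blocks $[\Pi]_k$, put $\Pi_j=U^j\Pi U^{-j}$. The matrices in (8) become

$$F_w=\big(U^{-1}(I-w\Pi)\big)^p,\qquad\sum_{j=0}^{p-1}\Pi_j=p\operatorname{diag}\big([\Pi]_k\big)_{k\in\mathcal K}.\tag{26}$$

The use of complex coordinates causes no difficulty. The vectors with $v_{-k}=\bar v_k$ form a real inner product space of dimension $m|\mathcal K|$. This space is invariant under $U$ and, by (24), contains the columns of $Y$. The range of every projector used below is spanned by vectors from this space. So all these projectors are real in an orthonormal basis of it.

**Theorem 9.** *Fix $p\ge3$, $0<w<2$, $0<s\le\theta$, and $\Lambda\ge1$. There is a number $\delta_0>0$ with the following property. For every list $\nu_1,\dots,\nu_m$ that is $(s,\Lambda)$-admissible at a level $\delta\le\delta_0$, there is a real positive semidefinite $p$-color matrix $G$, of order $2pm$ and rank $3m$, such that*

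$$\rho(F_w)=1-\delta,\qquad\beta_j\asymp\nu_j\ \text{ for }j\le m,\qquad\beta_j\asymp1\ \text{ for }j>m.\tag{27}$$

*If $s<\theta$, there is also a positive definite $p$-color matrix of order $pm$ that satisfies (27).*

*Proof.* We treat the singular and the definite case together. Take $g$ and $D$ from Lemma 8, and note that (22) implies $\operatorname{Re}g\asymp|g|$. Put $f=1-\varepsilon g$, where $\varepsilon g(0)=1-(1-\delta)^{1/p}$. Then $f(0)^p=1-\delta$ and $\varepsilon\asymp\delta$. We take $\delta_0$ small enough for the estimates below, and in particular so that $\varepsilon\le1/2$. Define

$$u=1-w,\qquad X=\mathcal T(f),\qquad\varphi=\frac{\bar f+u/f}{1+u}.$$

Then $|u|<1$, the matrix $X$ is real, and $\mathcal T(\varphi)=(X^*+uX^{-1})/(1+u)$.

*The weights.* Since $(1-u)/(1+u)=1/\tau$, expanding $1/f$ gives

$$\varphi=1-\frac\varepsilon\tau\operatorname{Re}g+i\varepsilon\operatorname{Im}g+O(\varepsilon^2|g|^2).$$

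In the singular case, take $\mathcal K=\{0,1,-1\}$. The last two equations of (24) have the real solution $q_0=1-q_1-q_{-1}$ and

$$\begin{aligned}2\sin(2\pi/p)\,q_{\pm1}&=\cot(\pi/p)(1-\operatorname{Re}\varphi)\pm\operatorname{Im}\varphi\\&=\varepsilon\big[\tan(\pi\theta/2)\operatorname{Re}g\pm\operatorname{Im}g+O(\varepsilon|g|^2)\big].\end{aligned}\tag{28}$$

For small $\varepsilon$, the term $|g|^2$ in (22) absorbs the remainder. So the bracket is at least

$$\big(\tan(\pi\theta/2)-\tan(\pi s/2)\big)\operatorname{Re}g\ge0.$$

Moreover, $q_1+q_{-1}\asymp\varepsilon|g|$.

In the definite case, $s<\theta$, and each of the functions $q_{\pm1}$ in (28) has order $\varepsilon|g|$. Let $\mathcal K$ contain all residues, put $q_k=c'\varepsilon|g|$ for $k\ne0,\pm1$, and solve (24) again for $q_0$ and $q_{\pm1}$. This changes $q_{\pm1}$ by $O(c'\varepsilon|g|)$. For a small constant $c'>0$, we therefore have $q_k\asymp\varepsilon|g|$ for every $k\ne0$.

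In both cases $q_0\ge1/2$. The symmetry in (24) follows from $g(\bar z)=\overline{g(z)}$.

*An invariant subspace.* Define

$$V=UYX-uY,\qquad Z=Y-UYX.$$

By (25), the matrix $Q=Y^*UYX=(X^*X+uI)/(1+u)$ is Hermitian. Hence

$$V^*Z=Q^*+uQ-X^*X-uI=0.$$

Let $\Pi$ be the orthogonal projector onto $\operatorname{Range}(V)^\perp$ in the singular case, and onto $\operatorname{Range}(Z)$ in the definite case. Either way, $\Pi V=0$ and $\Pi Z=Z$. Since $V+Z=wY$ and $V+uZ=wUYX$, we obtain $(I-w\Pi)Y=UYX$. By (26),

$$F_wY=YX^p.\tag{29}$$

So $f(0)^p=1-\delta$ is an eigenvalue of $F_w$ of algebraic multiplicity at least $m$.

*The eigenvalues of $G$.* Write $\|v\|_D^2=v^*Dv$. Bessel's inequality and the bound $|g|\le1$ give

$$\|(I-X)v\|=\varepsilon\|\mathcal T(g)v\|\le\varepsilon\|v\|_D\le\varepsilon\|v\|.\tag{30}$$

We use (30) to bound the last term in each of the identities

$$V=(U-uI)Y-UY(I-X),\qquad Z=(I-U)Y+UY(I-X).\tag{31}$$

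In the singular case, let $V_0$ be the block of $V$ with index 0, and let $V'$ consist of the other two blocks. Since $|\omega^k-u|\ge1-|u|$, the bounds on the weights give

$$\|V_0v\|\asymp\|v\|,\qquad\|V'v\|\asymp\sqrt\varepsilon\,\|v\|_D.$$

Thus $\operatorname{Range}(V)$ is the graph of $E=V'V_0^{-1}$, and $\Pi$ has rank $2m$. By the minimax principle, the $j$th smallest eigenvalue of $E^*E$ has order $\varepsilon d_j$. The same is then true of

$$[\Pi]_0=E^*E(I+E^*E)^{-1}.$$

Moreover, $\|E\|=O(\sqrt\varepsilon)$. Hence $\|\Pi-\Pi^\circ\|=O(\sqrt\varepsilon)$, where $\Pi^\circ$ is the projector onto the blocks with $k=\pm1$. In particular, the eigenvalues of $[\Pi]_{\pm1}$ have order 1.

In the definite case, (30) and (31) give

$$\|Z_0v\|\asymp\varepsilon\|\mathcal T(g)v\|,\qquad\|Z_kv\|\asymp\|Zv\|\asymp\sqrt\varepsilon\,\|v\|_D\quad\text{for }k\ne0.$$

So $\Pi=Z(Z^*Z)^{-1}Z^*$ has rank $m$. The eigenvalues of $[\Pi]_k$ are the minimax values of the quotient $\|Z_kv\|^2/\|Zv\|^2$. For $k\ne0$, they have order 1.

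For $k=0$, write $\mathcal T(g)=D^{1/2}SD^{1/2}$. The Cauchy–Schwarz inequality gives $\|S\|\le1$. Since $\operatorname{Re}g\ge c|g|$, the Hermitian part of $S$ is at least $cI$, and so $\|S^{-1}\|\le C$. In the variable $y=SD^{1/2}v$, the quotient is therefore comparable to $\varepsilon\,y^*Dy/\|y\|^2$. Hence the $j$th smallest eigenvalue of $[\Pi]_0$ again has order $\varepsilon d_j$. In this case, let $\Pi^\circ$ project onto the range of the matrix obtained from $Z$ by replacing $Z_0$ with zero. Both ranges have dimension $m$, and $\|Z_0v\|\le C\sqrt\varepsilon\,\|Zv\|$. So again $\|\Pi-\Pi^\circ\|=O(\sqrt\varepsilon)$.

In both cases $\varepsilon d_j\asymp\nu_j$. By (26), the sum of the projectors is nonsingular, and its eigenvalues are as stated in (27). The order and the rank of $G$ are also as stated.

*The remaining eigenvalues of $F_w$.* Form $F^\circ$ from $\Pi^\circ$ by (26). Since $\Pi^\circ$ vanishes on the block with index 0, we have $F^\circ=I_m\oplus F'$. For $k\ne0$, the blocks $[\Pi^\circ]_k$ are at least $cI$. Thus $F'$ is a product of $p$ relaxed projections whose projectors have a sum that is at least $cI$. By (7) and Lemma 2(a), $\|F'\|\le1-2c_1$ for a constant $c_1\in(0,1/2]$.

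On the circle $|\lambda|=1-c_1$, we therefore have $\|(\lambda I-F^\circ)^{-1}\|\le1/c_1$. For small $\delta_0$, also $\|F_w-F^\circ\|=O(\sqrt\varepsilon)<c_1$. So no matrix on the segment from $F^\circ$ to $F_w$ has an eigenvalue on this circle. Consequently, $F_w$ has exactly $m$ eigenvalues outside it. If $\delta_0<c_1$, then (29) shows that they all equal $1-\delta$. Hence $\rho(F_w)=1-\delta$. □

**Corollary 10.** *Fix $p\ge3$, $0<w<2$, and $0<s\le\theta$. There is a number $\delta_0>0$ such that, for every $0<\delta\le\delta_0$, there are $p$-color matrices of arbitrarily large rank $r$ with*

$$\delta_w=\delta,\qquad\beta_j\asymp\delta\,(j/r)^s\quad\text{for }j=1,\dots,r.$$

*They can be taken positive definite if $s<\theta$. For $s=\theta$, they satisfy $\delta_w\asymp r^\theta/\kappa$.*

*Proof.* The list $\nu_j=\delta(j/m)^s$ has the counting function $\lfloor m(t/\delta)^{1/s}\rfloor$ for $t\le\delta$. So it is $(s,2)$-admissible. Apply Theorem 9, and note that $m\le r\le pm$. □

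Thus, for $p$-color matrices, neither the factor $r^\theta$ nor the condition $s>\theta$ in Corollary 7 can be improved. When $w=1$, a variant of the construction reaches the largest possible gap, $\delta_w=1$.

**Theorem 11.** *Fix $p\ge3$. Every $p$-color matrix with $\rho(F_1)=0$ satisfies $\kappa\le Cr^{1-2/p}$. Conversely, for every $m\ge1$, there is a real positive semidefinite $p$-color matrix of order $n=p(p-1)m$ and rank $pm$ with*

$$\rho(F_1)=0,\qquad\kappa\asymp n^{1-2/p}.$$

*Proof.* Here $\theta=1-2/p$, so the first claim follows from Corollary 7. For the second, consider the Schwarz–Christoffel map

$$f(z)=c_p\int_0^z(1-\xi^p)^{-2/p}\,d\xi,$$

where $c_p$ is chosen so that $f(1)=1$. It maps the closed unit disc homeomorphically onto the regular polygon with vertices $\omega^k$. It has real Taylor coefficients and satisfies $|1-f(z)|\le C|1-z|^\theta$.

For $|z|=1$, the point $\varphi(z)=\overline{f(z)}$ lies on an edge of the polygon. Let $q_k(z)$ be its weights as a convex combination of the endpoints of that edge, with the other weights equal to zero. Then (24) holds, with $\mathcal K$ containing all residues. By (25), $Y^*U^{-1}Y=\mathcal T(f)$, which is strictly lower triangular because $f(0)=0$. Take $\Pi=I-YY^*$. Then

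$$\big(U^{-1}(I-\Pi)\big)^{m+1}=U^{-1}Y\,\mathcal T(f)^m\,Y^*=0.$$

So $F_1$ is nilpotent. A null vector of $\sum_j\Pi_j$ would be a fixed vector of $F_1$, so this sum is nonsingular. Each $\Pi_j$ has rank $(p-1)m$, which gives the stated order and rank.

Finally, (24) gives $(1-\cos(2\pi/p))(1-q_0)\le1-\operatorname{Re}f$. Hence

$$1-q_0\le C|1-z|^\theta\le Cm^{-\theta}\big(1+m^2|1-z|^2\big).$$

Since $[\Pi]_0=\mathcal T(1-q_0)$, it follows from (21) and (26) that $\beta\le Cm^{-\theta}$. Thus $\kappa\ge cn^\theta$, and the first claim gives the reverse bound. □

Other orders $n$ are obtained by appending an identity block to the last color. Singularity is essential in Theorem 11. Indeed, if $G$ is positive definite and $\rho(F_1)=0$, then $\det G=\det(I-H_1)=1$. The case of equality in Hadamard's inequality then forces $G=I$.

## 5. Concluding Remarks

The bounds in [5, 12, 13, 19] control the norm of a sweep. For $p$-color matrices, this norm is governed by $\beta$ alone. The identity $F_w^TF_w=I-\tau A^TB_w^{-T}B_w^{-1}A$ of [5, (45)] and the bound $\|B_w^{-1}\|\le2/\tau$ give $\|F_w\|^2\ge1-4\beta/\tau$. Together with (7), this shows that $1-\|F_w\|\asymp\beta$. Our results therefore identify $r^\theta$ as the exact order of the largest possible ratio between $1-\rho(F_w)$ and $1-\|F_w\|$. They also show that the fast convergence in Section 4 is asymptotic, since the first sweeps can still make little progress. Other spectral properties of $F_w$ are studied by Hansen and Hochstenbach [8]. The role of small singular values in the randomized method is described by Steinerberger [14].

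For alternating projections onto two subspaces, the rate is exactly the squared cosine of the Friedrichs angle [9]. For more subspaces, Badea, Grivaux, and Müller [1] showed that a positive generalized angle is equivalent to uniform geometric convergence. Theorem 11 shows that, already for three subspaces, there is no positive dimension-free lower bound on the convergence factor in terms of $\beta$.

The closest general estimate known to us is that of Davies and Simon [4]. For an $r\times r$ contraction $F$, it bounds $\|(I-F)^{-1}\|$ by $\cot(\pi/4r)$ divided by the distance from 1 to the spectrum. Combined with Lemma 3, it gives $\delta_w\le Cr\beta$. Their extremal matrices are triangular Toeplitz matrices, as is our matrix $X$. Theorems 6 and 9 give the correct exponent for multicolor SOR and describe all the eigenvalues below the gap.

Several tools in the proofs come from elsewhere. The confinement of the numerical range of a product of projections to a sector goes back to Delyon and Delyon [6]; see also [2]. The union of these numerical ranges for a given number of projections was determined by Swartworth et al. [16]. Lemmas 4 and 5 are a quantitative, finite-dimensional use of the method of Keldysh and Matsaev, which combines perturbation determinants with the Phragmén–Lindelöf principle [7, 10]. The concave regularization in Lemma 8 is standard in interpolation theory [3]. The relations (25) are a Naimark dilation, of the kind used by Mirman [11] for numerical ranges in a triangle.

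Two questions remain open here. We do not know whether the endpoint $s=\theta$ of Theorem 9 can be attained by positive definite matrices. We also do not know the best exponent in Theorem 6 for matrices with a prescribed number of nonzero entries per row.

## References

[1] C. Badea, S. Grivaux, and V. Müller, "The rate of convergence in the method of alternating projections," *St. Petersburg Mathematical Journal*, vol. 23, pp. 413–434, 2012.

[2] C. Badea and D. Seifert, "Ritt operators and convergence in the method of alternating projections," *Journal of Approximation Theory*, vol. 205, pp. 133–148, 2016.

[3] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*, Springer, 1976.

[4] E. B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle," *Journal of Approximation Theory*, vol. 141, pp. 189–213, 2006.

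[5] A. Dax, "The rate of convergence of the SOR method in the positive semidefinite case," *Computational and Mathematical Methods*, 2022.

[6] B. Delyon and F. Delyon, "Generalization of von Neumann's spectral sets and integral representation of operators," *Bulletin de la Société Mathématique de France*, vol. 127, pp. 25–41, 1999.

[7] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, American Mathematical Society, 1969.

[8] P. C. Hansen and M. E. Hochstenbach, "On spectral properties and fast initial convergence of the Kaczmarz method," arXiv:2601.07498, 2026.

[9] S. Kayalar and H. L. Weinert, "Error bounds for the method of alternating projections," *Mathematics of Control, Signals, and Systems*, vol. 1, pp. 43–59, 1988.

[10] A. S. Markus, *Introduction to the Spectral Theory of Polynomial Operator Pencils*, American Mathematical Society, 1988.

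[11] B. A. Mirman, "Numerical range and norm of a linear operator" (in Russian), *Trudy Seminara po Funktsional'nomu Analizu (Voronezh)*, no. 10, pp. 51–55, 1968.

[12] P. Oswald, "On the convergence rate of SOR: a worst case estimate," *Computing*, vol. 52, pp. 245–255, 1994.

[13] P. Oswald and W. Zhou, "Random reordering in SOR-type methods," *Numerische Mathematik*, vol. 135, pp. 1207–1220, 2017.

[14] S. Steinerberger, "Randomized Kaczmarz converges along small singular vectors," *SIAM Journal on Matrix Analysis and Applications*, vol. 42, pp. 608–615, 2021.

[15] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Mathematical Programming*, vol. 185, pp. 487–520, 2021.

[16] W. Swartworth, D. Needell, R. Ward, M. Kong, and H. Jeong, "Nearly optimal bounds for cyclic forgetting," *Advances in Neural Information Processing Systems*, vol. 36, 2023.

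[17] R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, 1962.

[18] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, 1971.

[19] R. Yu and J. Diakonikolas, "Tight convergence bounds for the classical Kaczmarz method," arXiv:2609.32034, 2026.
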